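\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Round and Energy Complexity of\\ Bayesian Over-the-Air Learning at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel-driven sampling uses receiver noise as the randomness of a Monte Carlo method. Existing protocols, such as wireless federated averaging Langevin dynamics, are biased, and they absorb the noise only above a signal-to-noise ratio (SNR) threshold. We determine what arbitrary protocols can achieve. Consider $K$ devices with $\mu$-strongly convex costs on $\R^d$, condition number $\kappa$, and local gradients of size $G$, and let $g=G^2/(\mu Kd)$. We construct an analog protocol that draws a posterior sample to total variation error $\varepsilon$ in $\sqrt\kappa+g/\SNR$ rounds of $d$ channel uses, at every SNR. Each device spends $gd$ times the noise level in energy. These bounds omit polylogarithmic factors, which carry all the dependence on $\varepsilon$. When no single device dominates the posterior ($g\le1$) and the dimension is large, we prove that both bounds are optimal, even with coding, feedback and unlimited local computation. Thus a single protocol minimizes both latency and energy, and channel noise is free down to an SNR of order $g/\sqrt\kappa$ and no further.
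\end{abstract}

\section{Introduction}

\emph{Bayesian federated learning} quantifies uncertainty by drawing models from the posterior distribution of data held by many devices. On a shared wireless uplink, \emph{over-the-air computing} (AirComp) gives the server the sum of the transmitted signals plus Gaussian noise. Liu and Simeone observed that this noise can replace the noise that a Monte Carlo method would inject anyway, an idea known as \emph{channel-driven sampling} \cite{cmc,wflmc}.

Zhang, Liu, Simeone and Zhu \cite{wfald} combined this idea with the local updates of federated averaging Langevin dynamics \cite{deng,plassier}. The error bound for their protocol, WFALD, contains a step-size bias and, below an SNR threshold, a term due to excess channel noise. It points to a conflict: frequent aggregation limits client drift, but lets in more noise. This raises the question of which effects belong to the algorithm and which to the channel. How many rounds does a posterior sample cost at a given SNR? Must a protocol that saves energy be slower than one that does not?

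Known results do not settle these questions. Over noiseless links, a recent federated sampler uses $\widetilde O((d/\varepsilon^2)^{1/3})$ rounds for Wasserstein error $\varepsilon$ \cite{afhmc}. For condition number $2$ and constant error, $d^{o(1)}$ exact gradient queries suffice \cite{openai}. The closest result that tolerates noise is due to Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr}. They obtain polylogarithmic dependence on $1/\varepsilon$ from $\widetilde O(\kappa\sqrt d+\sigma^2/\alpha)$ stochastic gradients, where $\sigma$ is the size of the gradient noise and $\alpha$ is the strong convexity. With one AirComp round per query, this bound reads $\widetilde O(\kappa\sqrt d+dg/\SNR)$ in our notation. Minimax limits of AirComp for statistical estimation are studied in \cite{lbo}.

This paper makes the following contributions.
\begin{itemize}
\item \textbf{Wireless kinetic sampling (WKS):} We design a velocity-jump process that sees the data only through additive Gaussian noise. Its path is computed by a fixed-point iteration over the air. The channel noise accumulated by the iteration is never removed, because it becomes the noise that drives the path.
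\item \textbf{Convergence analysis:} At every SNR, WKS reaches error $\varepsilon$ in $\widetilde O(\sqrt\kappa+g/\SNR)$ rounds with energy $\widetilde O(gdN_0)$ per device (Theorem~\ref{th:up}). There is no error floor, and no warm start or Hessian smoothness is needed.
\item \textbf{Converse:} For $g\le1$, no protocol does better (Theorem~\ref{th:low}). For $K\ge\kappa$, we also determine the round complexity at every level of data heterogeneity (Theorem~\ref{th:het}).
\end{itemize}

Several ideas are borrowed. Velocity-jump samplers can be exact \cite{mrz} and can remain exact with unbiased gradient estimates \cite{zigzag}. The auxiliary position is that of the proximal sampler \cite{lst}. Picard iteration was used to parallelize samplers in \cite{acv,gz}, and amplifying ever smaller corrections goes back to Schalkwijk and Kailath \cite{sk}. Our mixing analysis adapts the Wasserstein acceleration inequality of Lu \cite{lu} and the random integration times of Mitra et al.\ \cite{mitra}; position smoothing also appears in \cite{br}. The $\sqrt\kappa$ part of the converse uses a rotated version of the chain in \cite{as}, with a round-by-round argument in the spirit of \cite{nw}.

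\section{System Model}

A server communicates with $K$ devices. We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive universal constants.

\subsection{Learning Problem}

Device $k$ holds data $\mathcal D_k$ and the cost $f_k(\theta)=-\log p(\mathcal D_k|\theta)-K^{-1}\log p(\theta)$, where $\theta\in\R^d$ and $d\ge2$. The global posterior is $\pi\propto e^{-f}$ with $f=\sum_kf_k$. Let $\theta^*$ minimize $f$, and let $f^*=f(\theta^*)$.

\subsection{Communication Model}

In round $s=1,\dots,R$, the server receives
\begin{equation}
Y^{[s]}=\sum_{k=1}^KX_k^{[s]}+Z^{[s]},\qquad X_k^{[s]}\in\R^d,\quad |X_k^{[s]}|^2\le P,\quad Z^{[s]}\sim\cN(0,N_0I).
\end{equation}
As in \cite{wfald}, $\SNR=P/(dN_0)$, the downlink is noiseless, and all nodes share a random seed. We take unit channel gains. For known gains of modulus at least $h_{\min}$, channel inversion gives our bounds on the number of rounds with $h_{\min}^2\SNR$ in place of $\SNR$ in the achievability results.

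A \emph{protocol} lets $X_k^{[s]}$ be any function of $f_k$, the seed and the earlier channel outputs. The server outputs a function $\hat\theta$ of the seed and all channel outputs. The protocol has \emph{energy} $\mathcal E$ if $\sum_s|X_k^{[s]}|^2\le\mathcal E$ always holds for every $k$. It has \emph{error} $\varepsilon$ if, for all admissible costs, the law of $\hat\theta$ is within $\varepsilon$ of $\pi$ in total variation (TV).

\subsection{Assumptions on the Local Cost Function}

All nodes know the constants below.

\begin{assumption}[Smoothness and Strong Convexity]\label{a1}
Each $f_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}[Gradient Growth]\label{a2}
For some $G^2\ge Ld/K$, we have $|\nabla f_k(\theta)|^2\le G^2\big(1+(f(\theta)-f^*)/d\big)$ for all $k$ and $\theta$.
\end{assumption}
\begin{assumption}[Initialization]\label{a3}
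For some $\Gamma\ge1$, we have $f(0)-f^*\le\Gamma d$.
\end{assumption}

Assumption~\ref{a2} replaces the uniform gradient bound of \cite{wfald}, which no strongly convex function on $\R^d$ satisfies. It always holds for some $G$. Indeed, $|\nabla f_k(\theta)-\nabla f_k(\theta^*)|^2$ is at most $2L(f(\theta)-f^*)$ by co-coercivity, and at most $L^2|\theta-\theta^*|^2$. Hence one may take
\begin{equation}\label{eq:G}
G^2=2\max_k|\nabla f_k(\theta^*)|^2+4Ld\min\{1,\kappa/K\}.
\end{equation}
Our results depend on $G$ through the \emph{influence}
\begin{equation}
g=\frac{G^2}{\mu Kd}.
\end{equation}
This is the squared ratio between the displacement $G/(\mu K)$ that one device can cause and the radius $\sqrt{d/(\mu K)}$ that the posterior can have.

\section{Wireless Kinetic Sampling}

Fix $\varepsilon\in(0,1)$ and a large universal constant $C_1$, and set
\[
\ell=\lceil C_1\log(2\kappa Kd\Gamma/\varepsilon)\rceil,\qquad\lambda=\ell^3,\qquad\gamma=\kappa^{-1/2}.
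\]

\subsection{Overview of WKS}

WKS runs in \emph{stages}, at temperatures $T=2^{\lceil\log_2\Gamma\rceil},\dots,2,1$. A stage samples from the density proportional to $e^{-f/T}$. It starts from the output $\bar x$ of the previous stage, or from the origin in the first stage. Within a stage, we replace $f_k$ by $f_k/T$ and use the variable $x=\sqrt{KL/T}\,\theta$. Then $f_k$ is convex and $(1/K)$-smooth, $f$ is $(1/\kappa)$-strongly convex, and Assumption~\ref{a2} gives
\begin{equation}\label{eq:grad}
g\ge\kappa/K^2,\qquad|\nabla f_k(x)|^2\le21\,gd\ell/\kappa\quad\text{whenever } f(x)-f^*\le20d\ell .
\end{equation}

The state consists of a position $x$, its velocity $v$, an auxiliary position $y$, and its momentum $p$. Write
\[
r=x-y,\qquad\xi=v-p,\qquad w=2\nabla f(x)+r-2\gamma p,\qquad H=f(x)-f^*+\tfrac12\big(|r|^2+|p|^2+|\xi|^2\big).
\]
The target is $\Pi\propto e^{-H}$, whose $x$-marginal is the desired law. Between jumps, with $B$ a Brownian motion,
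\begin{equation}\label{eq:flow}
dx=v\,dt,\qquad dv=-\gamma v\,dt,\qquad dy=p\,dt,\qquad dp=-(\nabla f(x)+\gamma p)\,dt+\sqrt{2\gamma}\,dB .
\end{equation}
Jumps occur at the constant rate $\lambda d$. Each jump uses a uniform unit vector $u$, a uniform $\omega\in(0,1)$, and $\zeta,\zeta'\sim\cN(0,1)$, all independent. It replaces the component $\ip uv$ of $v$ by
\begin{equation}\label{eq:jump}
V=\ip up+\frac1{\sqrt2}\Big(\zeta+q\Big(\frac{\sqrt2}{\lambda}\big(\ip uw+\zeta'\big),\,\omega\Big)\Big).
\end{equation}
Here $q(b,\cdot)$ is the quantile function of the density $\varphi(s)(1-\operatorname{clip}(bs))$, where $\varphi$ is the standard normal density and $\operatorname{clip}$ is the projection onto $[-\frac12,\frac12]$.

A stage starts from $x\sim\cN(\bar x,I/2)$ and $r\sim\cN(0,I)$, runs $\ell^8$ \emph{epochs}, and outputs $x$. An epoch redraws $(p,\xi)\sim\cN(0,I)$ and follows \eqref{eq:flow}--\eqref{eq:jump} for an independent time with density proportional to $4\sqrt\kappa-t$ on $[0,4\sqrt\kappa]$.

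Three properties make this process suitable for the channel. The noises $B,\zeta,\zeta'$ are Gaussian and are added to quantities that are linear in the local gradients. The jump times and directions do not depend on the data, so the numbers $V$ describe the whole path of $x$. Finally, $V$ is a Lipschitz function of the state, so a fixed-point iteration can compute about $d$ jumps at once.

\subsection{Signal Design and Power Control}

\emph{Aggregation.} Suppose that device $k$ holds $s_k\in\R^m$ with $|s_k|\le\Lambda$. It sends $\sqrt{N_0/b}\,s_k$ in $\lceil m/d\rceil$ blocks and repeats each block $b=\lceil\Lambda^2/(d\,\SNR)\rceil$ times. This meets the power constraint. By averaging and rescaling, the server obtains
\begin{equation}\label{eq:agg}
\sum_ks_k+\cN(0,I)\qquad\text{in }\Big\lceil\frac md\Big\rceil\Big\lceil\frac{\Lambda^2}{d\,\SNR}\Big\rceil\text{ rounds, with energy }\Lambda^2N_0 .
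\end{equation}
A device with $|s_k|>\Lambda$ stays silent. WKS uses $\Lambda^2=\ell^4gd/\sqrt\kappa$.

\emph{Signals.} Each epoch is cut into $\lceil4\lambda\sqrt\kappa\rceil$ equal \emph{windows}. Consider a window $[0,\tau]$, where $\tau\le1/\lambda$, whose initial state is known to all nodes. The seed provides the jump times $t_1<\dots<t_N$ and the marks $u_j,\omega_j$. The protocol stops with an arbitrary output if $N>d\ell$.

Let $e_1,e_2$ be an orthonormal basis of $\operatorname{span}\{1,e^{\gamma t}\}$ in $L^2[0,\tau]$. The seed also provides a Brownian motion with its components $\int e_i\,dB$ removed, which we call $B^\circ$. For $F:[0,\tau]\to\R^d$, let $F^\perp=F-\sum_ie_i\int e_iF$. Let $(y^F,p^F)$ solve $\dot y=p$, $\dot p=-\gamma p-F^\perp$ from zero. Define the linear map $\cS$ with values in $\R^{2d+2N}$ by
\begin{equation}\label{eq:sketch}
\cS(F)=\Big(\Big(-\frac1{\sqrt{2\gamma}}\int_0^\tau e_iF\Big)_{i=1,2},\ \Big(\sqrt2\ip{u_j}{p^F(t_j)},\ \ip{u_j}{2F(t_j)-y^F(t_j)-2\gamma p^F(t_j)}\Big)_{j\le N}\Big).
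\end{equation}

Suppose that the server knows $\cS(F)+\boldsymbol\zeta$, where $\boldsymbol\zeta=(\zeta^1,\zeta^2,(\zeta_j,\zeta_j')_j)$. Call its first two blocks $M_1,M_2$, and put $B^{\boldsymbol\zeta}_t=B^\circ_t+\sum_i\zeta^i\int_0^te_i$. Then
\begin{equation}\label{eq:key}
-F\,dt+\sqrt{2\gamma}\,dB^{\boldsymbol\zeta}=-F^\perp dt+\sqrt{2\gamma}\Big(dB^\circ+\sum_iM_ie_i\,dt\Big).
\end{equation}
Let $(y,p)$ solve \eqref{eq:flow} with $F$ in place of $\nabla f(x)$ and $B^{\boldsymbol\zeta}$ in place of $B$. By \eqref{eq:key}, it equals $(y^F,p^F)$ plus a function that the server knows. Hence, given a guess for $x(t_j)$, the server can evaluate \eqref{eq:jump} for this solution, with force $F(t_j)$ and noises $\zeta_j,\zeta_j'$. It does not need to know $F$ or $\boldsymbol\zeta$ separately.

\emph{Iteration.} Let $\lfloor t\rfloor$ denote rounding down to a grid of mesh $2^{-3\ell}/\ell$, and let $\sigma_n=\sqrt3\,2^{-n}$. Start from $x^{(0)}\equiv x(0)$ and $F_k^{(0)}=0$. For $n=1,\dots,3\ell$:
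\begin{enumerate}
\item Device $k$ computes $F_k^{(n)}(t)=\nabla f_k(x^{(n-1)}(\lfloor t\rfloor))$ and sends $\cS(F_k^{(n)}-F_k^{(n-1)})/\sigma_n$ by \eqref{eq:agg}.
\item The server adds $\sigma_n$ times the result to a running total. The total equals $\cS(F^{(n)})+\boldsymbol\zeta^{(n)}$, where $F^{(n)}=\sum_kF^{(n)}_k$, $\boldsymbol\zeta^{(n)}=\sum_{i\le n}\sigma_iz^{(i)}$, and the $z^{(i)}\sim\cN(0,I)$ are the channel noises in \eqref{eq:agg}.
\item With $x^{(n-1)}$ as the guess, the server computes and broadcasts $V_1^{(n)},\dots,V_N^{(n)}$. These define the next path $(x^{(n)},v^{(n)})$.
\end{enumerate}
Let $\Theta=(M_1,M_2,V_1,\dots,V_N)$. The $V_j$ determine $(x(\tau),v(\tau))$. By the choice of $e_1,e_2$, the $M_i$ determine $(y(\tau),p(\tau))$. The server adds $\cN(0,e^{-2\ell}I)$ to its last value of $\Theta$ and broadcasts the resulting state, which starts the next window.

Since $\sum_n\sigma_n^2=1$, the accumulated channel noise converges to a standard Gaussian vector. This is exactly the noise that \eqref{eq:flow}--\eqref{eq:jump} require.

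\subsection{Convergence Analysis}

\begin{theorem}\label{th:up}
Under Assumptions~\ref{a1}--\ref{a3}, for every $K\ge1$, $\SNR>0$ and $\varepsilon\in(0,1)$, WKS has error at most $\varepsilon$, and its number of rounds and its energy satisfy
\begin{equation}
R\le C\ell^{18}\Big(\sqrt\kappa+\frac g{\SNR}\Big),\qquad\mathcal E\le C\ell^{18}\,gdN_0 .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{ap:mix} and~\ref{ap:win}. The number of aggregation steps is $\widetilde O(\sqrt\kappa)$ at every SNR, and only the repetition count $b$ changes. The conflict between client drift and channel noise therefore disappears. If $g\le1$, the energy is $\widetilde O(dN_0)$. When $g$ is much smaller, a device cannot afford to deliver even one reliable bit per coordinate during the whole run.

The number of local gradient evaluations is $e^{O(\ell)}$, which is polynomial in $\kappa,K,d,\Gamma$ and $1/\varepsilon$. We have not optimized this polynomial or the power of $\ell$, and we make no claim about practical performance.

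\section{Converse Results}

The following bounds hold for every protocol. The hard instances all have Gaussian posteriors.

\begin{theorem}\label{th:low}
There is a universal constant $C_0$ with the following property. Let $d,\Gamma\ge C_0$ and $C_0\kappa/K^2\le g\le1$. Every protocol with error at most $1/4$ under Assumptions~\ref{a1}--\ref{a3} satisfies:
\begin{enumerate}
\item[(a)] $\mathcal E\ge c\,gdN_0$, and hence $R\ge c\,g/\SNR$;
\item[(b)] $R\ge c\sqrt\kappa$, provided that $d\ge C_0\kappa^4\log^2(2+K^2\SNR)$.
\end{enumerate}
\end{theorem}

The lower limit on $g$ is, up to its constant, the normalization $G^2\ge Ld/K$ of Assumption~\ref{a2}. In the range of Theorem~\ref{th:low}, the minimal number of rounds and the minimal energy are therefore
\begin{equation}
R^*=\widetilde\Theta\Big(\sqrt\kappa+\frac g{\SNR}\Big),\qquad\mathcal E^*=\widetilde\Theta(gdN_0),
\end{equation}
and WKS attains both at once. An SNR threshold does exist, as \cite{wfald} suggested. It lies at $g/\sqrt\kappa$, and falling below it costs time but not accuracy. For example, if $|\nabla f_k(\theta^*)|^2\asymp Ld$, then \eqref{eq:G} gives $g\asymp\kappa/K$, and the threshold is $\sqrt\kappa/K$.

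Sampling is also cheaper than estimation. For $\delta\le1$, the proof of part (a) shows that locating the posterior mean within $\frac\delta2\sqrt{d/(\mu K)}$, with probability $1/2$, needs energy $c\min\{1,g/\delta^2\}dN_0$. So, for small $g$, the energy used by WKS does not suffice to compute even one aggregate gradient to high precision. The noise has to be used, because it cannot be averaged out.

In large networks, Assumption~\ref{a2} can be dropped and heterogeneity can be arbitrarily large.

\begin{theorem}\label{th:het}
Let $K\ge\max\{\kappa,C_0\}$. Replace Assumption~\ref{a2} by $\max_k|\nabla f_k(\theta^*)|^2\le h\,\mu Kd$, where $h\ge C_0\kappa/K^2$. Let $\varepsilon\le1/4$, and let $d$ and $\Gamma$ satisfy the conditions of Theorem~\ref{th:low}(b). Up to a power of $\log(2\kappa Kd\Gamma(1+h)/\varepsilon)$, the minimal number of rounds is of order
\[
\sqrt\kappa+\frac{\min\{1,\ h+\kappa^2/K^2\}}{\SNR}.
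\]
\end{theorem}

Theorems~\ref{th:low} and~\ref{th:het} are proved in Appendices~\ref{ap:low} and~\ref{ap:het}.

\section{Conclusion}

Uncoded channel-driven sampling is optimal, up to logarithmic factors, in both latency and energy when no single device dominates the posterior. For $g>1$, Theorem~\ref{th:up} still holds, but outside the setting of Theorem~\ref{th:het} we have not determined the optimal dependence on the SNR. Imperfect channel knowledge and posteriors that are not log-concave also remain open.

\appendices

\section{Mixing of the Velocity-Jump Process}\label{ap:mix}

In this appendix and the next, we consider one stage and assume that $f(\bar x)-f^*\le d\ell$. The constants $C,c$ do not depend on $C_1$, and $\ell$ exceeds any fixed multiple of $\log(2\kappa Kd)$ that we need. A quantity is \emph{negligible} if it is at most $(\kappa Kd\ell)^Ce^{-\ell/8}$.

If $\Phi$ is convex on $\R^m$ with minimum $\Phi(0)=0$, then $\Phi(z/2)\le\Phi(z)/2$. A change of variables gives
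\begin{equation}\label{eq:tail}
\E\,e^{\Phi/2}\le2^m\quad\text{under the law proportional to }e^{-\Phi}.
\end{equation}

Write $\xi_u=\ip u\xi$ and $w_u=\ip uw$. For $s,a\in\R$ and independent standard normal $n,n'$, put
\[
X=(s+n)(a+n'),\qquad\psi(s,a)=\E\operatorname{clip}(X/\lambda),\qquad\chi(s,a)=sa-\lambda\psi(s,a).
\]
Both $\psi$ and $\chi$ are odd in $s$. Moreover, $|\psi|\le\frac12$ and $|\chi|\le\E[|X|\mathbf 1\{|X|>\lambda/2\}]$.

After the jump \eqref{eq:jump}, $\xi_u$ has density $\varphi(s)(1-\psi(s,w_u))$. Indeed, let $S_1,S_2$ be independent standard normals and $S=(S_1+S_2)/\sqrt2$. The new $\xi_u$ has the law of $S$ reweighted by $1-\operatorname{clip}(\sqrt2S_2(w_u+\zeta')/\lambda)$, and $\sqrt2S_2-S$ is a standard normal independent of $S$.

For the analysis, we correct the effect of clipping. The \emph{corrected process} follows \eqref{eq:flow}--\eqref{eq:jump} and also makes reflections $\xi\mapsto\xi-2\xi_uu$, at fixed $(y,r,p)$. Their intensity with respect to the uniform law of $u$ is $d\,\chi(\xi_u,w_u)_+$. Let $U(y,r)=f(y+r)+|r|^2/2$.

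\begin{lemma}[Invariance]\label{le:inv}
The corrected process preserves $\Pi$. If a stage is run with it, then at all times, and for any epoch lengths, the following hold.
\begin{enumerate}
\item[(i)] The law of the state is at most $e^{3d\ell}\Pi$, and $\E e^{H/2}\le e^{4d\ell}$.
\item[(ii)] The expected rate of reflections is at most $e^{-\ell}$.
\item[(iii)] The drift of $(p,\xi)$, including jumps, is $-\nabla U(y,r)+\big(-\gamma p,\ 2\gamma p-(\gamma+\lambda)\xi+\epsilon\big)$ with $\E|\epsilon|^2\le e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates $(x,v,y,p)$, we have $\nabla H=(\nabla f+r,\ \xi,\ -r,\ p-\xi)$ and $\Delta_pH=2d$. The drift of \eqref{eq:flow} has divergence $-2\gamma d$, and its inner product with $\nabla H$ is $\ip\xi{2\nabla f+r}-\gamma|\xi|^2-\gamma|p|^2$. So the adjoint generator of \eqref{eq:flow} multiplies $e^{-H}$ by
\[
\ip\xi{2\nabla f+r}-\gamma|\xi|^2-\gamma|p|^2+2\gamma d+\gamma(|p-\xi|^2-2d)=\ip\xi w .
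\]
The vector $w$ does not depend on $v$. Hence the jumps \eqref{eq:jump} contribute $-\lambda d\,\E_u\psi(\xi_u,w_u)$. Since $\chi$ is odd, the reflections contribute $-d\,\E_u\chi(\xi_u,w_u)$. These two terms add up to $-d\,\E_u[\xi_uw_u]=-\ip\xi w$. Thus the generator $\mathcal L$ satisfies $\int\mathcal L\phi\,d\Pi=0$ for all $\phi\in C_c^\infty$.

We use Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ek}. It states that this identity yields a stationary solution of the martingale problem with marginal $\Pi$, provided that $\mathcal L$ maps a dense subalgebra of $C_0(\R^{4d})$ into $C_0(\R^{4d})$ and obeys the positive maximum principle. The maximum principle is clear. Also, $\mathcal L\phi$ vanishes at infinity, because for $d\ge2$ we have $|\xi-\xi_uu|\to\infty$ in probability as $|\xi|\to\infty$. The martingale problem has a unique solution: the drift is Lipschitz, the jump rates are locally bounded, and $\mathcal L|z|^2\le\text{const}\cdot(1+|z|^2)$ for $z=(y,r,p,\xi)$ rules out explosion. So $\Pi$ is invariant.

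(i) Smoothness gives $f(x)-f^*\le2d\ell+|x-\bar x|^2$, and strong convexity gives $\int e^{-(f-f^*)}\le(2\pi\kappa)^{d/2}$. The initial density ratio is therefore at most $(2\kappa)^{d/2}e^{2d\ell}\le e^{3d\ell}$. Every step preserves $\Pi$, and hence this bound. Now apply \eqref{eq:tail} to $H$.

(ii), (iii) The flow gives $\xi$ the drift $\nabla f-\gamma\xi$. The jumps and reflections give it the drift $-\lambda\xi-w+\epsilon$, where
\[
\epsilon=d\,\E_{u,S}[uS\chi(S,w_u)]-2d\,\E_u[u\,\xi_u\,\chi(\xi_u,w_u)_+],\qquad S\sim\cN(0,1).
\]
Adding them gives the stated formula. We have $|\xi|^2+|w|^2\le CH$. On $\{H\le20d\ell\}$, the variables $\xi_u+n$, $S+n$ and $w_u+n'$ are thus sub-Gaussian with variance proxy $C\ell$, and $\Pr(|X|>\lambda/2)\le4e^{-c\ell^2}$. By H\"older's inequality, $|\epsilon|$ and the reflection rate are at most $e^{-2\ell}$ on this set. Everywhere, both are at most $Cd(1+H)^{3/2}$. Finally, (i) gives $\E[(1+H)^3\mathbf 1\{H>20d\ell\}]\le Ce^{-4d\ell}$.
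\end{proof}

The next lemma extends the inequality used in \cite{lu,mitra} to any velocity process with a given drift.

\begin{lemma}[Entropy Averaging]\label{le:avg}
Let $U$ have a Lipschitz gradient on $\R^m$, let $U(z)-\frac12z^{\sf T}Az$ be convex for some $A\succ0$, and let $\nu\propto e^{-U}$. On $[0,t_*]$, let $\dot Q_t=W_t$, let $W_t-\int_0^ta_s\,ds$ be a martingale, and let $\E[W_0|Q_0]=0$. Assume that $\sup_t\E e^{b|Q_t|}<\infty$ for all $b$, and that $(W_t,a_t)$ is continuous in probability with bounded moments of all orders. Assume that
\[
D_t=\KL(\mathrm{law}(Q_t)\|\nu),\qquad J_t=\E\,\KL(\mathrm{law}(W_t|Q_t)\|\cN(0,I))
\]
are bounded. Then, with $\mathbf W_2$ the Wasserstein distance,
\[
\int_0^{t_*}(t_*-t)\Big(D_t-2J_t-\tfrac12\E\big|A^{-1/2}\E[a_t+\nabla U(Q_t)|Q_t]\big|^2\Big)dt\le\tfrac12\mathbf W_2^2(\mathrm{law}(Q_0),\nu).
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $X_t$ be $Q_t$ plus an independent vector with density $k(z)\propto\exp(-\sqrt{1+|z/\delta|^2})$. Consider
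\[
\varrho=\E k(z-Q_t),\quad\varrho\bar w=\E[W_tk(z-Q_t)],\quad\varrho(\Sigma+\bar w\bar w^{\sf T})=\E[W_tW_t^{\sf T}k(z-Q_t)],\quad\varrho\bar a=\E[a_tk(z-Q_t)].
\]
Thus $\varrho$ is the density of $X_t$, and $\bar w,\Sigma$ are the conditional mean and covariance of $W_t$ given $X_t=z$. The ratio $k(z-z')/k(z)$ lies between $e^{-|z'|/\delta}$ and $e^{|z'|/\delta}$, and $|\nabla k|\le k/\delta$. So the four expectations and their gradients are continuous and bounded by a constant times $k(z)$, while $\varrho$ is at least a constant times $k(z)$.

The product rule gives $\partial_t\varrho=-\dv(\varrho\bar w)$ and $\partial_t(\varrho\bar w)=\varrho\bar a-\dv(\varrho(\Sigma+\bar w\bar w^{\sf T}))$. Hence $\bar w$ is bounded with bounded continuous derivatives, and its flow $\Phi_{t,s}$ carries $\varrho_t$ to $\varrho_s$. The acceleration $\alpha=\partial_t\bar w+(\bar w\cdot\nabla)\bar w$ satisfies $\varrho\alpha=\varrho\bar a-\dv(\varrho\Sigma)$.

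\emph{Second derivative.} Let $\mathsf T$ be the Brenier map from $\varrho_t$ to $\nu$. Put $\Psi(s)=\frac12\mathbf W_2^2(\varrho_s,\nu)$ and $\Psi_t(s)=\frac12\E|\Phi_{t,s}(X_t)-\mathsf T(X_t)|^2$. Then $\Psi\le\Psi_t$, with equality at $s=t$, and the functions $\Psi_t$ have uniformly bounded second derivatives. So $\Psi$ is semiconcave, and at almost every $t$,
\[
\Psi''(t)\le\Psi_t''(t)=\int\big(|\bar w|^2+\ip{z-\mathsf T}{\alpha}\big)\varrho\le\int\big(|\bar w|^2+\tr\Sigma-\tr(\Sigma\nabla\mathsf T)+\ip{z-\mathsf T}{\bar a}\big)\varrho .
\]
The last step is an integration by parts, with $\nabla\mathsf T$ the almost everywhere derivative. The singular part of the derivative of $\mathsf T$ is positive semidefinite and has been dropped. Cutoff terms vanish in the limit, because $\Sigma$ and $\dv(\varrho\Sigma)/\varrho$ are bounded and $\mathsf T\in L^2(\varrho)$.

Let $j(z)=\KL(\mathrm{law}(W_t|X_t=z)\|\cN(0,I))$. Almost everywhere,
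\begin{align*}
|\bar w|^2+\tr\Sigma&\le2j+m+\log\det\Sigma, &
\tr(\Sigma\nabla\mathsf T)&\ge m+\log\det\Sigma+\log\det\nabla\mathsf T,\\
\log\det\nabla\mathsf T&=\log(\varrho/\nu)-U+U(\mathsf T), &
U-U(\mathsf T)&\le\ip{\nabla U}{z-\mathsf T}-\tfrac12|A^{1/2}(z-\mathsf T)|^2 .
\end{align*}
These are the Gaussian maximum entropy bound, the inequality $\log s\le s-1$, the Monge--Amp\`ere equation $\varrho=\nu(\mathsf T)\det\nabla\mathsf T$ \cite[Thm.~4.8]{villani}, and convexity. Combining them and completing the square gives
\[
\Psi''(t)\le2\E j(X_t)-\KL(\varrho_t\|\nu)+\tfrac12\E\big|A^{-1/2}\E[a_t+\nabla U(X_t)|X_t]\big|^2 .
\]

\emph{Limit.} Since $\bar w=0$ at time $0$, we have $\Psi'(0+)\le0$. Semiconcavity then gives $0\le\Psi(t_*)\le\Psi(0)+\int(t_*-t)\Psi''(t)\,dt$. By convexity, $\E j(X_t)\le J_t$. In the last term, replacing $\nabla U(X_t)$ by $\nabla U(Q_t)$ costs $O(\delta)$, and conditioning on $Q_t$ instead of $X_t$ can then only increase it. Let $\delta\to0$, and use the lower semicontinuity of $\KL$ and Fatou's lemma.
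\end{proof}

\begin{lemma}[Mixing]\label{le:mix}
If a stage is run with the process \eqref{eq:flow}--\eqref{eq:jump}, then its output is at negligible TV distance from the law proportional to $e^{-f}$. Except with negligible probability, $H\le20d\ell$ at the start of every window.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:inv}(ii), the corrected process makes a reflection with negligible probability. So it suffices to treat the corrected process. The second claim follows from Lemma~\ref{le:inv}(i) and Markov's inequality.

Apply Lemma~\ref{le:avg} to one epoch, with $Q=(y,r)$, $W=(p,\xi)$, $t_*=4\sqrt\kappa$ and $A=\operatorname{diag}(I/(3\kappa),I/2)$. This $A$ is admissible because $|y|^2\le3|y+r|^2+\frac32|r|^2$. The moment conditions follow from Lemma~\ref{le:inv}(i).

We have $\E|\E[W_t|Q_t]|^2\le2J_t$ and $\kappa\gamma^2=1$. By Lemma~\ref{le:inv}(iii), the two terms subtracted from $D_t$ therefore add up to at most $\beta J_t+3e^{-\ell}$, where $\beta=C\lambda^2$. Invariance and data processing give $D_t+J_t\le D_0$. Talagrand's inequality for the $1/(3\kappa)$-strongly log-concave law $\nu$ gives $\frac12\mathbf W_2^2\le3\kappa D_0$ \cite[Ch.~9]{villani}. Since $\int(t_*-t)\,dt=8\kappa$, the average $\bar D$ of $D_t$ over the epoch length satisfies
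\[
(1+\beta)\bar D\le(\beta+\tfrac38)D_0+3e^{-\ell}.
\]
By convexity, the divergence at the end of the epoch is at most $\bar D$. It is initially at most $3d\ell$, so after $\ell^8$ epochs it is at most $3d\ell e^{-c\ell^2}+5e^{-\ell}$. Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:up}}\label{ap:win}

\begin{lemma}[One Window]\label{le:win}
From any state with $H\le20d\ell$, the state produced by one window of WKS is at negligible TV distance from the state of the process \eqref{eq:flow}--\eqref{eq:jump} at time $\tau$.
\end{lemma}

\begin{proof}
We analyze the iteration as if no device were ever silent, and justify this in Step 3. Extend the sequence $z^{(n)}$ to all $n$, and let $\boldsymbol\zeta=\sum_n\sigma_nz^{(n)}$. Given the seed, $\boldsymbol\zeta$ is standard Gaussian. So $B^{\boldsymbol\zeta}$ is a Brownian motion, independent of the jump times and of all marks $(u_j,\omega_j,\zeta_j,\zeta_j')$. Let $(x,v,y,p)$ be the exact process driven by these variables, with force $F=\nabla f(x)$ and parameter vector $\Theta$.

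\emph{Step 1: Preliminary bounds.} The map $b\mapsto q(b,\omega)$ is $2$-Lipschitz. Indeed, by oddness of the tilt, the distribution function at $s$ is Lipschitz in $b$ with constant $\int_{|s|}^\infty t\varphi(t)\,dt=\varphi(s)$, while the density is at least $\varphi(s)/2$.

A jump replaces one orthogonal component of $v$, and the flow contracts $v$. Therefore
\begin{equation}\label{eq:v}
\sup_t|v|^2\le|v(0)|^2+\sum_jV_j^2,\qquad\sup_t|v^{(n)}-v|^2\le\sum_j(V_j^{(n)}-V_j)^2 .
\end{equation}

Condition on the jump times, the $\omega_j$, $B^\circ$ and all channel noises. Up to time $t_j$, the paths $x,y,p,F$, their iterates, and the $F_k^{(n)}$ depend only on $u_1,\dots,u_{j-1}$. This follows by induction on $n$, because the left side of \eqref{eq:key} is causal in $F$. Any vector $a$ that depends only on $u_1,\dots,u_{j-1}$ satisfies
\begin{equation}\label{eq:sph}
|\ip{u_j}a|\le\sqrt{2\ell/d}\,|a|
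\end{equation}
with probability at least $1-2e^{-\ell}$. We apply \eqref{eq:sph} to $O(KN\ell)$ such vectors. Outside an event of negligible probability, all these applications are valid and, for all $j\le N$ and $n\le3\ell$,
\[
N\le d\ell,\quad|\boldsymbol\zeta^{(n)}-\boldsymbol\zeta|\le C2^{-n}\sqrt{d\ell},\quad\sup_t|B_t^{\boldsymbol\zeta}|\le C\sqrt{d\ell},\quad|V_j-\ip{u_j}{p(t_j)}|\le C\sqrt\ell,\quad\Big\|\sum_ju_ju_j^{\sf T}\Big\|\le8\ell .
\]
The first four bounds are Poisson and Gaussian tail bounds; recall that $\E N\le d$ and that the jump density is at most $\frac32\varphi$. The last is the matrix Chernoff bound $\Pr(\|\sum_ju_ju_j^{\sf T}\|\ge s)\le d\,(eN/(ds))^s$, valid for $s\ge N/d$ \cite{tropp}. Steps 2 and 3 take place on this good event.

\emph{Step 2: Contraction.} By \eqref{eq:flow}, $\sup|p|\le C\sqrt{d\ell}+\tau^2\sup|v|$. By \eqref{eq:v} and \eqref{eq:sph}, $\sup|v|\le C\ell\sqrt d+C\ell\sup|p|$. Since $\tau\le\ell^{-3}$, it follows that $\sup|v|\le C\ell\sqrt{d\ell}$.

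Let $\delta_n=\sup_t|x^{(n)}-x|$, so that $\delta_0\le\sqrt{d\ell}$. Put $\eta_n=\delta_{n-1}+2^{-n}\sqrt{d\ell}$. By the choice of the grid, $\sup|F^{(n)}-F|\le C\eta_n$. The equations for $(y,p)$ are linear, so $\sup|p^{(n)}-p|+\sup|y^{(n)}-y|\le C\eta_n$. Now use \eqref{eq:jump}, the Lipschitz bound on $q$, and \eqref{eq:sph}:
\[
\Big(\sum_j(V_j^{(n)}-V_j)^2\Big)^{1/2}\le C\sqrt{N\ell/d}\;\eta_n+C|\boldsymbol\zeta^{(n)}-\boldsymbol\zeta|\le C\ell\eta_n .
\]
By \eqref{eq:v}, $\delta_n\le C\ell\tau\eta_n\le\eta_n/3$. Induction gives $\delta_n\le2^{-n}\sqrt{d\ell}$. At the last iteration,
\begin{equation}\label{eq:close}
|\Theta^{(3\ell)}-\Theta|\le C(\ell+\kappa^{1/4})\sqrt{d\ell}\,e^{-2\ell}.
\end{equation}

\emph{Step 3: Power.} Let $F'=(F_k^{(n)}-F_k^{(n-1)})/\sigma_n$. For $n=1$, \eqref{eq:grad} gives $\sup|F'|^2\le Cgd\ell/\kappa$. For $n\ge2$, Step 2 gives $\sup|F'|^2\le Cd\ell/K^2\le Cgd\ell/\kappa$.

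By Bessel's inequality, the first two blocks of $\cS(F')$ have squared norm at most $\sqrt\kappa\sup|F'|^2$. In the other entries, split $F'^\perp$ into $F'$ and $-\sum_ie_ib_i$, where $b_i=\int e_iF'$. The terms that come from $F'$ are causal, so by \eqref{eq:sph} their squares add up to at most $C\ell^2\sup|F'|^2$. The remaining terms are bounded multiples of $\ip{u_j}{b_i}$, and $\sum_j\ip{u_j}{b_i}^2\le8\ell\sup|F'|^2$. Hence
\[
|\cS(F')|^2\le C(\sqrt\kappa+\ell^2)\,gd\ell/\kappa\le\Lambda^2,
\]
and no device is silent on the good event.

\emph{Step 4: Total variation.} Now condition only on $(t_j,u_j)_j$, with $N\le d\ell$. The final state is then a function of $\Theta$. Let $z\sim\cN(0,e^{-2\ell}I)$ be the noise added by the server. By \eqref{eq:close}, the TV distance between $\Theta^{(3\ell)}+z$ and $\Theta+z$ is negligible on average. It remains to compare $\Theta+z$ with $\Theta$.

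Fix $z$, and let $\tilde B_t=B_t^{\boldsymbol\zeta}-(2\gamma)^{-1/2}\int_0^tF$, so that $M_i=\int e_i\,d\tilde B$. The paths $(y,p)$ are affine in $\tilde B$, and $x$ is affine in $(V_j)$. Adding $z$ to $\Theta$ amounts to shifting the $V_j$ by constants and adding to $\tilde B$ a deterministic path of Cameron--Martin norm at most $|z|$. These shifts move $x,y,p$ and $w$ by at most $C|z|$ at all times.

Compare the shifted and unshifted laws of $(\tilde B,(V_j))$ by the chain rule for $\KL$. Between jumps, given the past, $\tilde B$ is a Brownian motion with deterministic drift. By the Cameron--Martin formula, these intervals contribute at most $C(1+1/\gamma)|z|^2$ in total. At a jump, the two conditional laws differ by shifts of $\zeta_j$ and $\zeta_j'$ of size at most $C|z|$, which contribute at most $C|z|^2$. Pinsker's inequality bounds the TV distance by $C(\sqrt\kappa+d\ell)^{1/2}|z|$. Its mean over $z$ is negligible.
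\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Couple WKS with the process \eqref{eq:flow}--\eqref{eq:jump} window by window. By Lemmas~\ref{le:mix} and~\ref{le:win}, a stage with $f(\bar x)-f^*\le d\ell$ has negligible error. The first stage meets this condition by Assumption~\ref{a3}. By \eqref{eq:tail}, the output of a stage satisfies $f-f^*\le d\ell/2$ except with negligible probability. The condition therefore still holds after the temperature is halved. There are at most $\ell$ stages, so the total error is negligible, and it is at most $\varepsilon$ when $C_1$ is large.

WKS calls \eqref{eq:agg} at most $\ell\cdot\ell^8\cdot\lceil4\lambda\sqrt\kappa\rceil\cdot3\ell\le C\ell^{13}\sqrt\kappa$ times. Each call has $m\le4d\ell$ and $\Lambda^2=\ell^4gd/\sqrt\kappa$. This gives both bounds.
\end{proof}

\section{Proof of Theorem~\ref{th:low}}\label{ap:low}

\subsection{Energy}

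Let $s$ be uniform on $\{\pm1\}^d$. Suppose that only $k_0$ devices have costs that depend on $s$. Compare the law of the channel outputs with their law when these devices are silent. The chain rule and the Cauchy--Schwarz inequality give $I(s;\hat\theta)\le k_0^2\mathcal E/(2N_0)$.

Suppose also that a fixed function of $\hat\theta$ recovers at least $0.55d$ coordinates of $s$ with probability at least $1/2$. A guess independent of $s$ does so with probability at most $e^{-d/200}$. By data processing, $I(s;\hat\theta)\ge d/400-\log2$. Hence
\begin{equation}\label{eq:fano}
\mathcal E\ge c\,dN_0/k_0^2 .
\end{equation}

Take $k_0=\lceil2/\sqrt g\rceil\le K$. These devices hold $\frac\mu2|\theta|^2-\frac G{2\sqrt d}\ip s\theta$, and the others hold $\frac\mu2|\theta|^2$. Then $|\nabla f_k|^2\le G^2/2+4\mu(f-f^*)/K$ and $f(0)-f^*\le2d$, so the assumptions hold. Under the posterior, $\sqrt{\mu K}\theta\sim\cN(k_0\sqrt g\,s/2,\,I)$. Each $\operatorname{sign}\theta_i$ equals $s_i$ with probability at least $0.84$, independently. An exact sample thus recovers $0.55d$ coordinates with probability at least $3/4$, and $\hat\theta$ does so with probability at least $1/2$. Since $k_0\le3/\sqrt g$ and one may take $\mathcal E=RP$, part (a) follows from \eqref{eq:fano}.

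For the claim on estimating the mean, take $k_0=\lceil2\delta/\sqrt g\rceil$. An estimate of the stated accuracy has at most $d/4$ wrong signs, so \eqref{eq:fano} applies.

\subsection{Rounds}

We write $\mathsf h$ for differential entropy.

\begin{lemma}\label{le:rot}
Let $O$ be a random $n\times n$ orthogonal matrix whose law has $\KL$ divergence $D$ from Haar measure. Let $v$ have a density and finite second moment, let $z\sim\cN(0,I)$, and let $O,v,z$ be independent. For every integer $1\le s\le n$,
\[
\mathsf h(Ov+\sigma z\,|\,v)\ge\mathsf h(v)-\frac Ds-\frac s2\log\Big(1+\frac{\E|v|^2}{\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Let the columns of $\mathbf V$ and $\mathbf Z$ be $s$ independent copies of $v$ and $z$. Put $\mathbf Y=O\mathbf V+\sigma\mathbf Z$, and define $\mathbf Y'$ in the same way with a Haar matrix $O'$. The conditional density of $\mathbf Y'$ given $\mathbf V$ is invariant under left rotations. Its logarithm therefore has the same mean at $\mathbf Y$ as at $\mathbf Y'$. By subadditivity and data processing,
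\[
s\,\mathsf h(Ov+\sigma z|v)\ge\mathsf h(\mathbf Y|\mathbf V)\ge\mathsf h(\mathbf Y'|\mathbf V)-D=\mathsf h(\mathbf Y')-I(\mathbf V;\mathbf Y')-D .
\]
We have $\mathsf h(\mathbf Y')\ge\mathsf h(\mathbf Y'|O',\mathbf Z)=s\,\mathsf h(v)$. Let $\mathbf T$ be the triangular factor in a QR decomposition of $\mathbf V$, padded with zero rows. Given $\mathbf V$, the matrix $\mathbf Y'$ has the law of $O'(\mathbf T+\sigma\mathbf Z)$. Only $s^2$ entries of $\mathbf T$ can be nonzero, and their squares have total mean $s\E|v|^2$. Hence $I(\mathbf V;\mathbf Y')\le\frac{s^2}2\log(1+\E|v|^2/\sigma^2)$.
\end{proof}

Part (a) gives $R\ge1$, so we may assume that $m=\lfloor\sqrt\kappa/40\rfloor\ge2$. We show that $R\ge m$. Suppose otherwise, and pad the protocol to $m-1$ rounds.

\emph{Instance.} Let $n=\lfloor d/m\rfloor$, and let $\theta_1,\dots,\theta_m\in\R^n$ be disjoint blocks of $\theta$. Draw independent Haar matrices $O_1,\dots,O_m$ and a vector $v_0$ uniform in the ball of radius $\sqrt n$. Form two groups of $\lfloor K/2\rfloor$ devices, and set
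\[
W=\lfloor K/2\rfloor(L-\mu)/2\ge KL/12,\qquad a^2=10^4m/W,\qquad\theta_0=av_0 .
\]
Every device holds $\frac\mu2|\theta|^2$. Devices in the first group add $\frac{L-\mu}4\sum_{j\text{ odd}}|\theta_j-O_j\theta_{j-1}|^2$, and those in the second group add the same sum over even $j$. Assumption~\ref{a1} holds. We also have $f^*\ge0$, $f(0)\le Cd$ and $|\nabla f_k|^2\le2Lf_k\le6Lf/K$. So Assumptions~\ref{a2} and~\ref{a3} hold when $C_0$ is large.

In the coordinates $(O_j\cdots O_1)^{\sf T}\theta_j$, the posterior has precision $(WA+\mu KI)\otimes I_n$, where $A$ is the path Laplacian with $(A^{-1})_{ij}=\min\{i,j\}$. Its mean has blocks $ab_jv_0$, where $(WA+\mu KI)(\mathbf 1-b)=\mu K\mathbf 1$. Both $A$ and $WA+\mu KI$ have entrywise nonnegative inverses, so $0\le1-b_m\le\mu Km^2/W\le0.01$. Each coordinate of $\theta_m$ has variance at most $m/W$.

Define $v_j=O_jv_{j-1}+\sigma z_j$, with independent standard Gaussian $z_j$ and $\sigma^2=10^{-4}/m$. Then $\E|v_j|^2\le2n$, and an exact sample satisfies $\E|\theta_m/a-v_m|^2\le3\cdot10^{-4}n$. By Markov's inequality and the error guarantee,
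\begin{equation}\label{eq:succ}
p_0:=\Pr\big(|\hat\theta_m/a-v_m|^2\le0.003\,n\big)\ge0.65 .
\end{equation}

\emph{One block per round.} Strengthen the channel so that it outputs the sum of each group separately, each with noise variance $N_0/2$. A round then carries at most $d\log(1+K^2\SNR)$ nats. Let $\mathcal F_j$ consist of the seed, $v_0,\dots,v_j$, and the outputs of rounds $1,\dots,j$. Given the earlier variables, each new vector $v_i$ and each new output depends on the matrices of only one group. The two groups' matrices therefore remain conditionally independent.

Let $1\le j<m$. Let $\mathcal G$ consist of $\mathcal F_{j-1}$ and the round-$j$ output of the group that owns $O_{j+1}$. Since $O_j$ belongs to the other group, $\mathsf h(v_j|\mathcal G)=\mathsf h(v_j|\mathcal F_{j-1})$. Given $\mathcal G$, the matrix $O_{j+1}$ is independent of the pair formed by $v_j$ and the other round-$j$ output. Hence $\mathsf h(v_{j+1}|\mathcal F_j)=\mathsf h(v_{j+1}|\mathcal G,v_j)$. Moreover, $O_{j+1}$ is independent of the seed and $v_0,\dots,v_{j-1}$, so $I(O_{j+1};\mathcal G)\le md\log(1+K^2\SNR)$.

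Apply Lemma~\ref{le:rot} conditionally on $\mathcal G$, with $s=\lceil\sqrt n\rceil$, and average:
\[
\mathsf h(v_{j+1}|\mathcal F_j)\ge\mathsf h(v_j|\mathcal F_{j-1})-\Delta,\qquad\Delta=C\sqrt n\big(m^2\log(1+K^2\SNR)+\log(mn)\big).
\]
The lemma with $D=0$ also gives $\mathsf h(v_1|\mathcal F_0)\ge\mathsf h(v_0)-\Delta$, and $\mathsf h(v_0)\ge\frac n2\log(2\pi e)-C\log n$. By the condition on $d$,
\[
\mathsf h(v_m|\mathcal F_{m-1})\ge\tfrac n2\log(2\pi e)-m\Delta-C\log n>\tfrac n2\log(2\pi e)-n .
\]
On the other hand, $\hat\theta$ is a function of $\mathcal F_{m-1}$. Conditioning on the event in \eqref{eq:succ} and using the Gaussian maximum entropy bound gives
\[
\mathsf h(v_m|\mathcal F_{m-1})\le\log2+\frac n2\Big(\log(2\pi e)+p_0\log0.003+(1-p_0)\log\frac2{1-p_0}\Big)\le\frac n2\log(2\pi e)-n .
\]
This contradiction proves part (b). \qed

\section{Proof of Theorem~\ref{th:het}}\label{ap:het}

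\emph{Upper bound.} If $h\le1$, apply Theorem~\ref{th:up} with \eqref{eq:G}, that is, with $g=2h+4\kappa^2/K^2$.

If $h>1$, include the factor $1+h$ in the logarithm that defines $\ell$. At the start of each stage, we compute control variates in the manner of \cite{scaffold}. In the units of the stage, device $k$ rounds the entries of $\nabla f_k(\bar x)$ to multiples of $1/K$, obtaining $b_k$. After a known offset, the entries of $Kb_k$ are nonnegative integers with $O(\ell)$ binary digits. The devices send these digits, multiplied by $\sqrt{8\ell}$, through \eqref{eq:agg}. This takes $O(\ell^3(1+1/\SNR))$ rounds. By rounding, the server recovers every digit sum, and hence $b=\sum_kb_k$, except with negligible probability.

Replace $f_k$ by $f_k-\ip{b_k-b/K}{\cdot}$. The sum $f$ is unchanged, and the new local gradients at $\bar x$ have norm at most $C\sqrt{d\ell}/K$. If $f(x)-f^*\le20d\ell$, then $|x-\bar x|^2\le C\kappa d\ell$, so the new local gradients at $x$ have squared norm at most $C\kappa d\ell/K^2$. Thus \eqref{eq:grad} holds with $g=C\kappa^2/K^2\le C$. The proof of Theorem~\ref{th:up} uses Assumption~\ref{a2} only through \eqref{eq:grad}, so it applies.

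\emph{Lower bound.} The class contains that of Theorem~\ref{th:low} with $g=\min\{h,1\}$. It remains to show that $R\ge c\kappa^2/(K^2\SNR)$. For $\kappa<2$, this follows from $\min\{h,1\}\ge C_0\kappa/K^2$.

For $\kappa\ge2$, take $k_0=\lceil K/(\kappa-1)\rceil\le\min\{K,3K/\kappa\}$. These devices hold $\frac12\sum_ia_i\theta_i^2$, where $a_i=L$ if $s_i=1$ and $a_i=\mu$ otherwise. The others hold $\frac\mu2|\theta|^2$. All local gradients vanish at $\theta^*=0$. The posterior precision of $\theta_i$ is at least $2\mu K$ if $s_i=1$, and it equals $\mu K$ otherwise. The rule that guesses $s_i=1$ when $\sqrt{\mu K}|\theta_i|\le0.56$ is correct with probability at least $0.57$, independently over $i$. For $d\ge C_0$, an exact sample thus recovers $0.55d$ coordinates with probability at least $3/4$, and \eqref{eq:fano} completes the proof. \qed

\end{document}
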